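# Generic limits of the optimal value in ill-posed linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal value of a linear optimization problem in $\mathbb R^n$, with an arbitrary set of constraints, when all its coefficients undergo a vanishing perturbation. Neither consistency, nor boundedness, nor a constraint qualification is assumed, so totally ill-posed problems are included. We prove that along almost every bounded direction the optimal value converges in $[-\infty,+\infty]$ to the value of one of two explicit auxiliary problems. This limit never lies strictly inside the duality gap, the dual being formed from the closed convex hull of the coefficients. For bounded coefficients we also determine the set of all finite limits under arbitrary vanishing perturbations. For conic problems over a cone with non-empty interior, perturbed by standard Gaussian noise, we express the limit distribution through intrinsic volumes. Under a Hölder error bound we obtain a rate of convergence, which semidefinite examples show to be sharp.

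**Key words.** Semi-infinite programming, semidefinite programming, ill-posedness, duality gap, singular perturbations.

**Mathematics Subject Classification:** 90C31, 90C34, 90C05, 90C22, 52A22.

## 1 Introduction

We are concerned with the problem

$$\pi:\quad \text{Inf } c'x\quad\text{s.t. } a_t'x\ge b_t,\ t\in T, \tag{1}$$

in the variable $x\in\mathbb R^n$. Here $T$ is any non-empty set, and the vectors $z_t:=(a_t,b_t)\in\mathbb R^{n+1}$ need not be bounded. This model contains linear programming (LP), linear semi-infinite programming and semidefinite programming (SDP). We write $F$ for the feasible set and $v=v(\pi)$ for the optimal value, with $v=+\infty$ if $F=\emptyset$.

The problems (1) with given $n$ and $T$ form the parameter space $\Pi$, which carries the topology of uniform convergence of the coefficients. Its subsets of consistent and of solvable problems are $\Pi_c$ and $\Pi_s$. A *direction* is an element $\omega=(g,(h_t)_{t\in T})$, with $g\in\mathbb R^n$ and $h_t\in\mathbb R^{n+1}$, such that

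$$\|\omega\|:=\max\{\|g\|,\ \sup\nolimits_t\|h_t\|\}<+\infty .$$

The problem $\pi+\varepsilon\omega$ has cost vector $c+\varepsilon g$ and coefficient vectors $z_t+\varepsilon h_t$.

Cánovas, López, Parra and Toledo [9] call the problems in $bd(\Pi_c)\cap bd(\Pi_s)$ *totally ill-posed*, and give sufficient conditions for this property. Hantoute and López [10] later characterized it. These results tell us which kinds of problems occur near $\pi$. They do not tell us what number is obtained when a slightly inexact copy of $\pi$ is solved, or how that number is related to $\pi$.

The classical theory of marginal values and of continuity of $v$ ([13], [20], [7], [6]) answers this question under regularity and compactness assumptions. Several singular cases are also understood. In LP, the limit of $v(\pi+\varepsilon\omega)$ has been identified, under additional hypotheses, as the value of a problem with extra constraints ([14], [4]). Sekiguchi and Waki [17] give conditions for continuity of the value of singular SDP problems. Tsuchiya, Lourenço, Muramatsu and Okuno [19] allow a duality gap in SDP. They keep the constraint map fixed and relax the primal and the dual by multiples of the identity. When neither problem is strongly infeasible, the limit along each such ray exists and lies between the two optimal values.

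The main objective of this paper is to find the limit for every problem (1) and almost every direction. In §3 we attach to $\omega$ a restriction of $\pi$ and a restriction of its dual. We prove that $v(\pi+\varepsilon\omega)$ converges to the value of one of them, selected by the position of the origin relative to a convex set. The limit therefore avoids the interior of the duality gap. Thus the intermediate values of [19] become exceptional once the vectors $a_t$ are perturbed too.

In §4 we describe all the finite limits when the coefficients are bounded. If $v$ is finite and there is a duality gap, they fill the whole real line. In §5 we compute the limit distribution under Gaussian noise for conic problems over a cone with non-empty interior, and bound the rate of convergence. The examples of §6 show that the exceptional directions must be excluded and that the rate cannot be improved in general.

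## 2 Preliminaries

Norms are Euclidean (Frobenius for matrices). For $X\subset\mathbb R^k$, the sets $conv(X)$ and $cone(X)$ are its convex and conical convex hulls, the latter containing the origin. We put $X^o:=\{y\mid x'y\ge0\text{ for all }x\in X\}$, and denote by $O^+(X)$ the recession cone of a closed convex set $X$. For $h\in\mathbb R^{n+1}$, the vector of its first $n$ coordinates is $\bar h$. Finally, $e:=(0_n,-1)$.

With $\pi$ and $\alpha\in\mathbb R$ we associate the sets

$$\begin{array}{ll}
C:=conv\{z_t,\ t\in T\}, & K:=cone\{z_t,\ t\in T;\ e\},\\[2pt]
D:=cl\,cone\{(z_t,1),\ t\in T\}, & U:=\{u\in\mathbb R^n\mid a_t'u\ge0,\ t\in T;\ c'u\le0\},\\[2pt]
P_\alpha:=\{y\in K^o\mid (c,\alpha)'y\le0\}. &
\end{array}$$

The cone $P_\alpha$ consists of $U\times\{0\}$ and of the positive multiples of the vectors $(x,-1)$ with $x\in F$ and $c'x\le\alpha$. We write $P_\alpha(\tilde\pi)$ for the corresponding cone of another problem $\tilde\pi$.

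The *dual value* of $\pi$ is

$$v^D:=\sup\{\beta\mid ((c,\beta),s)\in D\text{ for some }s\ge 0\},$$

with $\sup\emptyset=-\infty$. If $C$ is compact, as it is in LP and in the conic problems of §5, this is the value of the usual dual problem. A *strong Slater point* is an $x$ with $\inf_t(a_t'x-b_t)>0$. The set of problems at infinite distance from $bd(\Pi_c)$ is denoted by $\Pi_\infty$.

**Proposition 1** *For $\pi\in\Pi$ the following statements hold:*

(i) *$(z,s)\in D$ if and only if either $s>0$ and $z\in s\,cl(C)$, or $s=0$ and $z\in O^+(cl(C))$;*

(ii) *$\pi\in\Pi_\infty$ if and only if $((0_n,1),0)\in D$, and then every problem at finite distance from $\pi$ is inconsistent;*

(iii) *$v^D\le v$, and if $P_\alpha=\{0\}$, then $v^D\ge\alpha$ and $U=\{0\}$;*

(iv) *if $\pi$ has a strong Slater point and $U=\{0\}$, then $\pi\in int(\Pi_s)$.*

**Proof.** (i) [15, Theorem 8.2].

(ii) This follows from (i) and [8, Proposition 1]; see also [9, Proposition 2].

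(iii) If $x\in F$ and $(z,s)\in D$, then $z'(x,-1)\ge0$, which gives $v^D\le v$. If $P_\alpha=\{0\}$, then $U=\{0\}$, and the vectors $z_t$, $e$, $-(c,\alpha)$ generate $\mathbb R^{n+1}$ as a cone. Hence $(c,\alpha)=z+\mu e-\theta(c,\alpha)$ with $z\in cone\{z_t\}$ and $\mu,\theta\ge0$. Then $z/(1+\theta)=(c,\beta)$ with $\beta\ge\alpha$.

(iv) Both hypotheses persist under small perturbations, the second by compactness of the unit sphere. They imply that $F\neq\emptyset$ and that the sublevel sets of the objective on $F$ are compact. ■

A direction $\omega$ enters the analysis through the finite-dimensional cone

$$D_\omega:=cl\,cone\{(z_t,h_t,1),\ t\in T\}.$$

**Lemma 1** *Let $(z,h,s)\in D_\omega$. Then $(z,s)\in D$ and $\|h\|\le s\|\omega\|$. For every direction $\tilde\omega$ there is $\tilde h$ such that $(z,\tilde h,s)\in D_{\tilde\omega}$ and $\|\tilde h-h\|\le s\|\tilde\omega-\omega\|$.*

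**Proof.** Write $(z,h,s)=\lim_k\sum_t\lambda^k_t(z_t,h_t,1)$, with finitely supported $\lambda^k\ge0$. The first two claims are immediate. The sequence $\sum_t\lambda_t^k\tilde h_t$ is bounded, and any of its cluster points serves as $\tilde h$. ■

## 3 The limit of $v(\pi+\varepsilon\omega)$ for almost every $\omega$

**Definition 1** *Given $\pi$ and $\omega$, consider the convex sets*

$$\begin{aligned}
H_\omega&:=\{h\mid ((0_n,\rho),h,1)\in D_\omega\text{ for some }\rho\ge0\},\\
G_\omega&:=\{(\beta,h)\mid ((c,\beta),h,s)\in D_\omega\text{ for some }s\ge0\},
\end{aligned}$$

*and the values*

$$v^+(\omega):=\inf\{c'x\mid x\in F,\ h'(x,-1)\ge0\text{ for all }h\in H_\omega\}, \tag{2}$$

$$v^-(\omega):=\sup\{\beta\mid (\beta,h)\in G_\omega,\ g-\bar h\in U^o\}. \tag{3}$$

The extra constraints in (2) hold at every feasible point of $\pi+\varepsilon\omega$, however small $\varepsilon>0$ is. They are the semi-infinite counterpart of those in [14] and [4]. Problem (3) restricts the dual in a similar way. By Lemma 1 and Proposition 1(iii),

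$$v^-(\omega)\le v^D\le v\le v^+(\omega). \tag{4}$$

**Definition 2** *The direction $\omega$ is* regular *for $\pi$ if the origin lies on the boundary of none of the following (possibly empty) convex sets:*

$$S_0:=\{\bar h\mid h\in H_\omega\}+U^o,\qquad S_1:=H_\omega+K,\qquad S_2:=\{\bar h-g\mid(\beta,h)\in G_\omega\}+U^o .$$

The next result fixes the meaning of "almost every direction", which is prevalence in the sense of [12].

**Proposition 2** *For every $\pi\in\Pi$, the non-regular directions form a Borel set of the first category. Moreover, for every direction $(g,(h_t))$, the shifted direction $(g+\xi,(h_t+\zeta))$ is regular for Lebesgue almost all $(\xi,\zeta)\in\mathbb R^n\times\mathbb R^{n+1}$.*

**Proof.** By Lemma 1, the distance $d(w,S_i)$ from a fixed point $w$ is an upper semicontinuous function of $\omega$. Since $S_i$ is convex, $0\in bd(S_i)$ if and only if $d(0,S_i)=0$ and $d(w,S_i)>0$ for some rational points $w$ arbitrarily near $0$. So each set $\{\omega\mid0\in bd(S_i)\}$ is Borel.

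The shift translates $S_0$ by $\bar\zeta$ and $S_1$ by $\zeta$. For fixed $\zeta$, adding $\xi$ to $g$ translates $S_2$ by $-\xi$. The boundary of a convex set is null and nowhere dense. It remains to apply the theorems of Fubini and of Kuratowski and Ulam to each of the three Borel sets. ■

For the rest of the section we consider sequences

$$\pi_r:=\pi+\varepsilon_r\omega_r,\qquad 0<\varepsilon_r\to0,\qquad \omega_r=(g^r,(h_t^r))\to\omega, \tag{5}$$

and put $c^r:=c+\varepsilon_rg^r$. For $\alpha\in\mathbb R$ let

$$M_\alpha:=\{h-\theta(g,0)\mid(\theta(c,\alpha)-\mu e,\,h,\,s)\in D_\omega,\ \theta,\mu\ge0,\ s+\theta+\mu=1\}.$$

This set is convex, and it is compact by Lemma 1. The next lemma compares $v(\pi_r)$ with $\alpha$ by a first-order argument in the spirit of Mills [13]. It needs no constraint qualification because it is applied to a homogeneous system.

**Lemma 2** *For a sequence* (5) *and $\alpha\in\mathbb R$, one has:*

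(i) *If some $y\in P_\alpha$ satisfies $p'y>0$ for all $p\in M_\alpha$, then for large $r$ the problem $\pi_r$ has a strong Slater point and $v(\pi_r)<\alpha$;*

(ii) *Every limit of vectors $y^r\in P_\alpha(\pi_r)$ along a subsequence belongs to $P_\alpha\cap M_\alpha^o$. In particular, if $P_\alpha\cap M_\alpha^o=\{0\}$, then $P_\alpha(\pi_r)=\{0\}$ and $v^D(\pi_r)\ge\alpha$ for large $r$.*

**Proof.** (i) Let $E_r:=cl\,conv\{z_t+\varepsilon_rh_t^r,\ t\in T;\ e;\ -(c^r,\alpha)\}$. If $0\notin E_r$, some linear functional has positive infimum on $E_r$. Being positive at $e$, it can be scaled to the form $(x,-1)$. Then $x$ is a strong Slater point of $\pi_r$ and $(c^r)'x<\alpha$.

Suppose instead that $0\in E_r$ along a subsequence. Take limits of convex combinations, in which the weights and the combinations of the $h_t^r$ stay bounded. We obtain $(z^r,h^r,s_r)\in D_{\omega_r}$ and $\theta_r,\mu_r\ge0$, with $s_r+\theta_r+\mu_r=1$, such that

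$$\big[z^r-\theta_r(c,\alpha)+\mu_re\big]+\varepsilon_r\big[h^r-\theta_r(g^r,0)\big]=0 .$$

The first bracket has non-negative product with $y\in P_\alpha$, so the second has non-positive product with $y$. All these sequences are bounded, and we may assume that they converge. By Lemma 1 the limit $(z,h,s)$ belongs to $D_\omega$, and $z=\theta(c,\alpha)-\mu e$. Thus $p:=h-\theta(g,0)\in M_\alpha$ and $p'y\le0$, a contradiction.

(ii) Let $y^r\to y$. Taking limits in each inequality shows that $y\in P_\alpha$. Let $p=h-\theta(g,0)\in M_\alpha$, with associated $\mu$, $s$ and $z:=\theta(c,\alpha)-\mu e$. Lemma 1 gives $h^r\to h$ with $(z,h^r,s)\in D_{\omega_r}$. Since $y^r\in P_\alpha(\pi_r)$,

$$0\le\big(z+\varepsilon_rh^r-\theta(c^r,\alpha)+\mu e\big)'y^r=\varepsilon_r\big(h^r-\theta(g^r,0)\big)'y^r .$$

Hence $p'y\ge0$. For the last assertion, apply this to unit vectors and use Proposition 1(iii). ■

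**Theorem 1** *Let $\pi\in\Pi\setminus\Pi_\infty$, let $\omega$ be regular for $\pi$, and put*

$$\ell(\omega):=\begin{cases}v^+(\omega),&\text{if }0\in S_0,\\ v^-(\omega),&\text{if }0\notin S_0.\end{cases}$$

*Then, for every sequence* (5):

(i) *$\lim_r v(\pi_r)=\lim_r v^D(\pi_r)=\ell(\omega)$;*

(ii) *If $\ell(\omega)$ is finite, then $\pi_r\in int(\Pi_s)$ for large $r$;*

(iii) *Let $\ell(\omega)$ be finite and let $x^r$ be optimal for $\pi_r$. If $0\in S_0$, then $\{x^r\}$ is bounded and its cluster points solve* (2). *If $\ell(\omega)<v$, then $\|x^r\|\to\infty$.*

**Proof.** In the definition of $M_\alpha$, the case $\theta=s=0$ is excluded by Proposition 1(ii). Divide by $s$ when $\theta=0$, and by $\theta$ otherwise. This shows that, up to positive factors, the elements of $M_\alpha$ are exactly

$$h\ \text{ with }h\in H_\omega,\qquad\text{and}\qquad h-(g,0)\ \text{ with }(\beta,h)\in G_\omega,\ \beta\ge\alpha. \tag{6}$$

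We prove (i) through four inequalities.

*Step 1: $\limsup_r v(\pi_r)\le v^+(\omega)$.* Let $\alpha>v^+(\omega)$, and take $x$ feasible for (2) with $c'x<\alpha$. By (4) we have $v^D<\alpha$, so only the first type of element occurs in (6).

The vector $(x,-1)$ is non-negative on $S_1$, so $0\notin int(S_1)$. By regularity, $0\notin cl(S_1)$. Separation gives $y\in K^o$ that is positive on $H_\omega$ (take $y=0$ if $H_\omega=\emptyset$). For small $\eta>0$, the vector $(x,-1)+\eta y$ belongs to $P_\alpha$ and is positive on $M_\alpha$. Lemma 2(i) applies.

*Step 2: $\liminf_r v^D(\pi_r)\ge v^-(\omega)$.* Let $\alpha<v^-(\omega)$. Take $(\beta^*,h^*)\in G_\omega$ with $\beta^*>\alpha$ and $g-\bar h^*\in U^o$. Then $0\in S_2$, so $0\in int(S_2)$ by regularity. Also $v>\alpha$ by (4), so $P_\alpha=U\times\{0\}$.

Let $(u,0)\in P_\alpha\cap M_\alpha^o$ and $(\beta,h)\in G_\omega$. For small $\eta>0$, the point $(1-\eta)(\beta^*,h^*)+\eta(\beta,h)$ of $G_\omega$ has first coordinate greater than $\alpha$. By (6),

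$$(1-\eta)(\bar h^*-g)'u+\eta(\bar h-g)'u\ge0 .$$

The first term is non-positive, whence $(\bar h-g)'u\ge0$. Thus $u$ is non-negative on $S_2$, and so $u=0$. Lemma 2(ii) applies.

*Step 3: if $0\in S_0$, then $\liminf_r v^D(\pi_r)\ge v^+(\omega)$.* By regularity, $0\in int(S_0)$. Let $\alpha\in\mathbb R$ and $0\ne(x,-\tau)\in P_\alpha\cap M_\alpha^o$. By (6) this vector is non-negative on $H_\omega$. If $\tau=0$, then $x\in U$ is non-zero and non-negative on $S_0$, which is impossible. Therefore

$$\tau>0,\qquad x/\tau\text{ is feasible for (2)},\qquad c'x/\tau\le\alpha. \tag{7}$$

For $\alpha<v^+(\omega)$ no such vector exists, and Lemma 2(ii) applies.

*Step 4: if $0\notin S_0$, then $\limsup_r v(\pi_r)\le v^-(\omega)$.* Let $\alpha>v^-(\omega)$. The compact convex set $\{\bar p\mid p\in M_\alpha\}$ does not meet $-U^o$. Indeed, a common point of the first type in (6) would give $0\in S_0$, and one of the second type would give $v^-(\omega)\ge\alpha$. Strict separation yields $u\in U^{oo}=U$ with $\bar p'u>0$ for all $p\in M_\alpha$ (take $u=0$ if $M_\alpha=\emptyset$). Lemma 2(i) applies with $y=(u,0)$.

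Since $v^D(\pi_r)\le v(\pi_r)$, Steps 1 and 3 prove (i) when $0\in S_0$, and Steps 2 and 4 prove it otherwise.

(ii) We have verified the hypothesis of Lemma 2(i) for $\alpha>\ell(\omega)$, and $P_\alpha\cap M_\alpha^o=\{0\}$ for $\alpha<\ell(\omega)$. Apply Lemma 2 and then Proposition 1(iii) and (iv) to $\pi_r$.

(iii) Let $0\in S_0$ and $\alpha>\ell(\omega)$. For large $r$, the unit vector $(x^r,-1)/\|(x^r,-1)\|$ belongs to $P_\alpha(\pi_r)$. By Lemma 2(ii), every cluster point of these vectors satisfies (7). As $\alpha>\ell(\omega)$ is arbitrary, the first claim follows. For the second, a cluster point $x$ of $\{x^r\}$ would belong to $F$ and satisfy $c'x=\ell(\omega)<v$. ■

**Corollary 1** *For every $\pi\in\Pi$ and almost every direction $\omega$, the limit $\lim_{\varepsilon\downarrow0}v(\pi+\varepsilon\omega)$ exists in $[-\infty,+\infty]$ and does not belong to $\,]v^D,v[$.*

**Proof.** If $\pi\in\Pi_\infty$, the limit is $+\infty$. Otherwise apply Proposition 2, Theorem 1 and (4). ■

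By Theorem 1(ii), a problem in $bd(\Pi_c)$ with a finite limit in some regular direction is totally ill-posed.

## 4 The set of all finite limits for bounded coefficients

We now compare the generic limits with the set

$$\Lambda(\pi):=\{\alpha\in\mathbb R\mid v(\pi_r)\to\alpha\text{ for some sequence }\pi_r\to\pi\}.$$

Define two (possibly empty) intervals:

$$I_P:=\begin{cases}\mathbb R,&\text{if }c'u=0\text{ for some }u\in U\setminus\{0\},\\ \{c'x\mid x\in F\},&\text{otherwise,}\end{cases}$$

$$I_D:=\begin{cases}\mathbb R,&\text{if }0\in cl(C),\\ \{\beta\mid(c,\beta)\in\mathbb R_+cl(C)\},&\text{otherwise.}\end{cases}$$

**Theorem 2** *If $\{z_t,\ t\in T\}$ is bounded, then $\Lambda(\pi)=I_P\cap I_D$. Each point of this interval is the exact optimal value of solvable problems arbitrarily close to $\pi$.*

**Proof.** We have $\alpha\in I_P\cap I_D$ if and only if

$$(c,\alpha)'y=0\ \text{ for some unit vector }y\in K^o,\qquad\text{and}\qquad 0\in conv\big(cl(C)\cup\{-(c,\alpha)\}\big). \tag{8}$$

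By compactness, (8) is preserved under limits of pairs $(\pi,\alpha)$ with bounded coefficients. To prove $\Lambda(\pi)\subset I_P\cap I_D$ it therefore suffices to check (8) when $\alpha=v$ is finite.

For the first condition, normalize $(x^k,-1)$ along a minimizing sequence $\{x^k\}$ and take a cluster point. If the second condition failed, there would be $y=(x,-\tau)$ with $z_t'y\ge1$ for all $t$ and $(c,v)'y\le-1$. Take $\lambda>|\tau|$ and $x^0\in F$ with $\lambda(c'x^0-v)<1$. Then $y+\lambda(x^0,-1)$ is a positive multiple of some $(x^1,-1)$ with $x^1\in F$ and $c'x^1<v$, which is absurd.

Conversely, assume (8). Write $\theta(c,\alpha)=\sum_i\lambda_iw_i$, where the $w_i$ are finitely many distinct points of $cl\{z_t\}$, $\lambda_i>0$, $\theta\ge0$ and $\theta+\sum_i\lambda_i=1$. Multiplication by $y$ gives $w_i'y=0$ for all $i$. Choose distinct indices $t_i$ with $z_{t_i}$ close to $w_i$, and replace $z_{t_i}$ by $w_i+\eta(c,\alpha)$ with $\eta>0$ small. After this arbitrarily small change,

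$$(c,\alpha)\in cone\{z_t\},\qquad y\in K^o,\qquad(c,\alpha)'y=0. \tag{9}$$

If $y=(x,-\tau)$ with $\tau>0$, then (9) shows that $x/\tau$ is optimal, with value $\alpha$.

If $y=(u,0)$, apply the linear map $(a,b)\mapsto(a+\eta bu,b)$ to every $z_t$ and to $(c,\alpha)$. This shear is applied to constraints in the proof of [9, Theorem 3]. The change is uniformly small, because the $b_t$ are bounded, and it leaves $\alpha$ fixed. Since $(a+\eta bu,b)'(u,-\eta)=a'u$, the new problem satisfies (9) with $y=(u,-\eta)$. We are back in the previous case. ■

**Corollary 2** *If $\{z_t,\ t\in T\}$ is bounded and $v^D<v<+\infty$, then $\Lambda(\pi)=\mathbb R$.*

**Proof.** Since $v\in\Lambda(\pi)\subset I_D$ and $v>v^D$, we have $I_D=\mathbb R$. For $v^D<\alpha<v$, Proposition 1(iii) gives $U\times\{0\}=P_\alpha\ne\{0\}$. As $v$ is finite, $c'u=0$ on $U$. Hence $I_P=\mathbb R$. ■

## 5 The limit distribution for conic problems

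Let $\mathcal K\subsetneq\mathbb R^m$ be a closed convex cone with non-empty interior, and consider

$$\pi:\quad\text{Inf }c'x\quad\text{s.t. }Ax-b\in\mathcal K. \tag{10}$$

Fix $f\in int(\mathcal K)$. Then (10) is the problem (1) with the compact index set $T=\{t\in\mathcal K^o\mid f't=1\}$ and $z_t=(A't,b't)$. Its dual value is $v^D=\sup\{b'w\mid A'w=c,\ w\in\mathcal K^o\}$. Spaces of symmetric matrices carry the trace inner product.

Each triple $\omega=(A_1,b_1,c_1)$ defines a direction. The shifts of Proposition 2 amount to adding $f\zeta'$ to the matrix $(A_1\ b_1)$ and $\xi$ to $c_1$. By Fubini's theorem, Lebesgue almost every triple is regular. Moreover $\pi\notin\Pi_\infty$, since $C$ is bounded. Theorem 1 and the Skorokhod representation theorem give the following result.

**Corollary 3** *Let $\pi_r$ be random problems of the form* (10), *with the same cone, and let $0<\varepsilon_r\to0$. If $(\pi_r-\pi)/\varepsilon_r$ converges in distribution to a random triple $\omega$ having a density, then $v(\pi_r)$ converges in distribution on $[-\infty,+\infty]$ to $\ell(\omega)$.*

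For Gaussian noise this distribution can be computed. Put $Y:=\mathbb R^n\times\mathbb R_-$, $\mathcal L:=\mathcal K\times\mathbb R_+$ and

$$Z:=\begin{pmatrix}A&b\\-c'&-\alpha\end{pmatrix}.$$

Then $P_\alpha=\{y\in Y\mid Zy\in\mathcal L\}$. Its dual counterpart is

$$Q_\alpha:=\{q\in\mathcal L^o\mid -Z'q\in Y^o\}=\{(w,\theta)\in\mathcal K^o\times\mathbb R_+\mid A'w=\theta c,\ b'w\ge\theta\alpha\}.$$

For every problem (10),

$$v\le\alpha\ \Rightarrow\ P_\alpha\ne\{0\},\qquad\qquad v\ge\alpha\ \Rightarrow\ Q_\alpha\ne\{0\}. \tag{11}$$

The first implication follows by normalizing a minimizing sequence. For the second, $v\ge\alpha$ implies that $ZY$ does not meet $int(\mathcal L)$, and we separate these two sets.

Let $\varphi_\alpha(\delta)\in[0,1]$ be the supremum of the distances $d(\tilde y,P_\alpha)$ and $d(\tilde q,Q_\alpha)$. It is taken over all unit vectors $\tilde y\in P_\alpha(\tilde\pi)$ and $\tilde q\in Q_\alpha(\tilde\pi)$, where the data of $\tilde\pi$ lie within $\delta$ of $(A,b,c)$. By compactness, $\varphi_\alpha(\delta)\to0$ as $\delta\to0$. We say that an *error bound with exponent* $\gamma\in\,]0,1]$ holds at $\alpha$ if $\varphi_\alpha(\delta)=O(\delta^\gamma)$.

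In LP one may take $\gamma=1$, by Hoffman's theorem [11]. In SDP one may take $\gamma=2^{-d}$, by Sturm's theorem [18], where $d$ is the larger of the singularity degrees of the systems defining $P_\alpha$ and $Q_\alpha$.

Let $V_i(X)$ denote the conic intrinsic volumes of a closed convex cone $X$. For a polyhedral cone, $V_i(X)$ is the probability that the projection of a standard Gaussian vector onto $X$ lies in the relative interior of an $i$-dimensional face. These quantities extend continuously to all closed convex cones and are unchanged by isometric embeddings. Put

$$\Psi(X_1,X_2):=2\sum_{i-j\in\{1,3,5,\dots\}}V_i(X_1)V_j(X_2).$$

We use the conic kinematic formula ([16, §6.5], [3]) in the following form. If the cones $X_1,X_2\subset\mathbb R^N$ are not both subspaces and $O$ is a uniformly distributed orthogonal matrix, then

$$\mathbb P\{OX_1\cap X_2^o\ne\{0\}\}=\Psi(X_1,X_2). \tag{12}$$

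**Theorem 3** *Let $\pi$ be a problem* (10), *and let the entries of $\omega=(A_1,b_1,c_1)$ be independent standard Gaussian variables. Let $\alpha\in\mathbb R$, excluding the case $\alpha=v=v^D$. Then*

$$\lim_{\varepsilon\downarrow0}\mathbb P\{v(\pi+\varepsilon\omega)\le\alpha\}=\Phi(\alpha):=\begin{cases}\Psi(P_\alpha,Q_\alpha),&\text{if }Q_\alpha\ne\{0\},\\ 1,&\text{if }Q_\alpha=\{0\}.\end{cases}$$

*If an error bound with exponent $\gamma$ holds at $\alpha$, then the probability differs from $\Phi(\alpha)$ by $O(\varepsilon^\gamma)$.*

**Proof.** Passing to $\pi_\varepsilon:=\pi+\varepsilon\omega$ replaces $Z$ by $Z+\varepsilon\Delta$, where the lower right entry of $\Delta$ is zero. Fill that entry with an independent standard Gaussian variable, and call the resulting standard Gaussian matrix $\Gamma$. Put $R:=\|\Gamma\|$ and $\eta:=\varphi_\alpha(\varepsilon R)$. Both assertions follow once we show that

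$$\big|\mathbb P\{v(\pi_\varepsilon)\le\alpha\}-\Phi(\alpha)\big|=O(\mathbb E\,\eta). \tag{13}$$

If $P_\alpha$ or $Q_\alpha$ equals $\{0\}$, so does the corresponding cone of $\pi_\varepsilon$ whenever $\eta<1$, and (13) follows from (11). Assume now that both cones are non-zero.

If $(x,-\tau)\in P_\alpha$ and $(w,\theta)\in Q_\alpha$, then $\tau\theta=0$, since otherwise $v\le\alpha\le v^D$. Therefore

$$q'\Delta y=q'\Gamma y\qquad\text{for all }q\in Q_\alpha,\ y\in P_\alpha. \tag{14}$$

Fix a unit vector $l\in int(\mathcal L)$ and $\lambda\in\,]0,1]$ such that $l'q\ge\lambda\|q\|$ on $\mathcal L^o$. The set $B:=\{q\in Q_\alpha\mid l'q=1\}$ is compact, with $\|q\|\le1/\lambda$ on $B$. Consider the closed convex set

$$S:=\Gamma'B+P_\alpha^o .$$

*Step 1.* We claim that

$$\text{if }\ d(0,bd(S))>2R\eta/\lambda^2,\quad\text{then}\quad v(\pi_\varepsilon)\le\alpha\iff0\notin S. \tag{15}$$

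We have $d(0,S)\le R/\lambda$, and every unit vector of $P_\alpha$ is bounded below by $-R/\lambda$ on $S$. Hence $d(0,bd(S))\le R/\lambda$, and the hypothesis of (15) gives $\eta\le\lambda/2$.

Suppose that $v(\pi_\varepsilon)\le\alpha$. By (11) there is a unit vector $\tilde y\in P_\alpha(\pi_\varepsilon)$. Take $y\in P_\alpha$ with $\|y-\tilde y\|\le\eta$, so that $\|y\|\ge1/2$. For $q\in B$,

$$0\le q'(Z+\varepsilon\Delta)\tilde y\le\varepsilon q'\Delta\tilde y .$$

By (14), $q'\Gamma y\ge-R\eta/\lambda$, and the same lower bound holds for $y$ on all of $S$. So $S$ contains no ball centered at $0$ of radius greater than $2R\eta/\lambda$. By hypothesis, $0\notin S$.

Suppose that $v(\pi_\varepsilon)>\alpha$. By (11) there is a unit vector $\tilde q\in Q_\alpha(\pi_\varepsilon)$. Take $q\in Q_\alpha$ with $\|q-\tilde q\|\le\eta$, so that $l'q\ge\lambda/2$. For $y\in P_\alpha$,

$$0\ge\tilde q'(Z+\varepsilon\Delta)y\ge\varepsilon\tilde q'\Delta y .$$

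By (14), $q'\Gamma y\le R\eta\|y\|$ on $P_\alpha$, which means that $d(-\Gamma'q,P_\alpha^o)\le R\eta$. Dividing by $l'q$ gives $d(0,S)\le2R\eta/\lambda$. By hypothesis, $0\in S$. This proves (15).

*Step 2.* Write $\Gamma=\Gamma_0+l\zeta'$, where $\zeta:=\Gamma'l$ is standard Gaussian and independent of $\Gamma_0$. Then $S=(\Gamma_0'B+P_\alpha^o)+\zeta$. The Gaussian measure of the $\sigma$-neighborhood of the boundary of a convex set is at most $k\sigma$, where $k$ depends only on the dimension [5, §3]. Hence

$$\mathbb P\{d(0,bd(S))\le\sigma\}\le k\sigma. \tag{16}$$

The variable $X:=d(0,bd(S))/R$ depends only on $\Gamma/R$, so it is independent of $R$. By (16), $\mathbb P\{X\le\sigma\}\le k\sigma/\mathbb P\{R\le1\}$. Conditioning on $R$, we see that the hypothesis of (15) fails with probability $O(\mathbb E\,\eta)$.

*Step 3.* By (16) and separation,

$$\mathbb P\{0\notin S\}=\mathbb P\{0\notin int(S)\}=\mathbb P\{\Gamma y\in Q_\alpha^o\text{ for some }y\in P_\alpha\setminus\{0\}\}.$$

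Probabilities of this kind are computed in [2]; we include a short derivation. The event is unchanged if we embed $Q_\alpha$ in $\mathbb R^N$ and append independent Gaussian rows to $\Gamma$. For $N>n$, the matrix $\Gamma$ is then almost surely injective, and its distribution is invariant under left orthogonal multiplication. The cone $Q_\alpha$ is non-zero and pointed, so it is not a subspace. By (12), the probability equals $\mathbb E\,\Psi(\Gamma P_\alpha,Q_\alpha)$.

The cone $\Gamma P_\alpha$ is isometric to $(\Gamma'\Gamma/N)^{1/2}P_\alpha$, which tends almost surely to $P_\alpha$ as $N\to\infty$. By bounded convergence, the probability equals $\Psi(P_\alpha,Q_\alpha)$. Together with Steps 1 and 2, this proves (13). ■

The cones $P_\alpha$ and $Q_\alpha$ do not depend on $\alpha\in\,]v^D,v[$, so $\Phi$ is constant there, in agreement with Corollary 1. For $(A,b,c)=0$, Theorem 3 returns the known probabilities that a centered Gaussian conic problem is unbounded, bounded or inconsistent [1].

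## 6 Examples and counterexamples

The first example has a duality gap and a limit distribution with four atoms. It also shows that non-regular directions may lead anywhere inside the gap.

**Example 1** With $\mathcal K$ the product of the $2\times2$ semidefinite cone and $\mathbb R_+$, consider

$$\pi:\quad\text{Inf }x_2\quad\text{s.t. }\begin{pmatrix}x_1&x_2\\x_2&0\end{pmatrix}\succeq0,\quad x_2\ge-1 .$$

Here $v=0$ and $v^D=-1$. The cone $P_\alpha$ is a ray for $\alpha<0$ and a quadrant for $\alpha\ge0$. The cone $Q_\alpha$ is a quadrant for $\alpha\le-1$ and a ray for $\alpha>-1$. The intrinsic volumes of a ray are $(\frac12,\frac12)$, and those of a quadrant are $(\frac14,\frac12,\frac14)$. Hence $\Phi$ takes the successive values $\frac14,\frac12,\frac34$. Under vanishing Gaussian noise, the optimal value is asymptotically uniform on

$$\{-\infty,\ -1,\ 0,\ +\infty\}.$$

Now fix $\kappa>0$, replace the zero entry by $\kappa\varepsilon$, and replace the objective by $\varepsilon x_1+x_2$. For every $\varepsilon>0$ the optimal value is $\min_{x_2\ge-1}(x_2+x_2^2/\kappa)$, which runs through $]-1,0[$ as $\kappa$ varies. By Corollary 2, $\Lambda(\pi)=\mathbb R$.

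In a non-regular direction the limit may fail to exist, even for continuous coefficients on a compact index set.

**Example 2** Let $T=\{0\}\cup\{4^{-k},\ k\ge0\}$, and consider

$$\pi+\varepsilon\omega:\quad\text{Inf }\varepsilon x_1+x_2\quad\text{s.t. }t^2x_1+2tx_2\ge-\varepsilon,\ t\in T .$$

If $\varepsilon=4^{-k}/2$, the constraint with $t=2\varepsilon$ shows that the optimal value is at least $-1/4$. If $\varepsilon=4^{-k}$, take $x=(1/(4\varepsilon),-5/8)$. Its slack in the constraint with index $t$ is $(t-\varepsilon)(t-4\varepsilon)/(4\varepsilon)\ge0$, so the optimal value is at most $-3/8$.

The next problem is inconsistent and has unbounded coefficients, yet it has finite limits along an open set of directions.

**Example 3** Take the constraints of [9, Example 2] with a different objective:

$$\pi:\quad\text{Inf }x_2\quad\text{s.t. }-x_2\ge0\ \ (t=0),\quad x_1+tx_2\ge0\ \ (t=1,3,\dots),\quad x_1+tx_2\ge t\ \ (t=2,4,\dots).$$

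Here $F=\emptyset$ and $U=\mathbb R_+(1,0)$. The elements of $D_\omega$ whose first coordinate vanishes are the triples $(sz_0+(0,p,q),\,sh_0,\,s)$ with $s\ge0$ and $0\le q\le p$. Thus $\pi\notin\Pi_\infty$, and

$$H_\omega=\{h_0\},\qquad G_\omega=\{(\beta,sh_0)\mid s\ge0,\ 0\le\beta\le1+s\}.$$

Let $\kappa$ and $g_1$ be the first coordinates of $h_0$ and $g$. The direction is regular whenever $\kappa g_1\ne0$, and Theorem 1 gives

$$\ell(\omega)=\begin{cases}+\infty,&\text{if }\kappa<0,\\-\infty,&\text{if }\kappa>0>g_1,\\1+g_1/\kappa,&\text{if }\kappa>0\text{ and }g_1>0.\end{cases}$$

Finally, the rate in Theorem 3 cannot be improved for any $\gamma=2^{-d}$, $d\ge1$.

**Example 4** In the variables $x_1,\dots,x_{d+1}$, with the convention $x_{d+2}:=0$, consider

$$\pi:\quad\text{Inf }x_2\quad\text{s.t. }\begin{pmatrix}x_1&x_j\\x_j&x_{j+1}\end{pmatrix}\succeq0\ \ (2\le j\le d+1),\quad x_2\ge-1,\quad 0'x\ge0 .$$

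Again $v=0$ and $v^D=-1$. Let $\gamma:=2^{-d}$. If a unit vector $(x,-\tau)$ satisfies the homogenized matrix constraints after a perturbation of size $\delta$, then $x_j^2=O(|x_{j+1}|+\delta)$ for $j\ge2$. Hence

$$x_1\ge-O(\delta),\qquad|x_j|=O(\delta^\gamma)\quad(j\ge2). \tag{17}$$

Let $-1<\alpha<0$. For unit vectors of the perturbed $P_\alpha$, (17) also gives $\tau=O(\delta^\gamma)$. For unit vectors of the perturbed $Q_\alpha$, the $(1,1)$ entries of the dual blocks are $O(\delta)$, so the off-diagonal entries are $O(\delta^{1/2})$. The remaining dual relations then put the vector within $O(\delta^{1/2})$ of $Q_\alpha$. Thus an error bound with exponent $\gamma$ holds at $\alpha$.

Write the perturbed last constraint as $\varepsilon(p_0+\sum_jp_jx_j)\ge0$. Fix a large $R_0$, and then a large $L$. Consider the event that

- the noise has norm at most $R_0$;
- in each block, the noise matrix multiplying $x_1$ is $\succeq I$;
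- $p_0\ge1$ and $L\varepsilon^\gamma\le-p_1\le2L\varepsilon^\gamma$.

Its probability is at least a positive constant times $\varepsilon^\gamma$. We bound $v(\pi_\varepsilon)$ on this event, for small $\varepsilon$. The letter $k$ denotes constants independent of $L$ and $\varepsilon$.

Let $x$ be feasible, and put $\rho:=\|(x,-1)\|$. By (17), $|x_j|\le k\varepsilon^\gamma\rho$ for $j\ge2$, and $x_1\ge\rho/2-1$. The last constraint gives $-p_1x_1\le R_0+k\varepsilon^\gamma\rho$. For large $L$, it follows that $\varepsilon^\gamma\rho\le4(R_0+1)/L$, and so $|x_2|\le1/4$. The noise in the objective is $O(\varepsilon\rho)=o(1)$. Hence $v(\pi_\varepsilon)>-1/2$.

Next take

$$x_1=\frac1{4L\varepsilon^\gamma},\qquad x_2=-x_1(\varepsilon/2)^\gamma,\qquad x_j=x_1(\varepsilon/2)^{2^{j-d-2}}\quad(3\le j\le d+1).$$

Then $|x_j|\le1/(4L)$ for $j\ge2$, so the perturbation of each block is $\succeq(\varepsilon x_1/2)I$. Since $x_j^2=x_1x_{j+1}$ for $2\le j\le d$ and $x_{d+1}^2=\varepsilon x_1^2/2$, all the matrix constraints hold. The two scalar constraints hold because $L$ is large, $\varepsilon x_1\to0$ and $-p_1x_1\le1/2$. The objective value tends to $-2^{-\gamma}/(4L)<-1/(8L)$.

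Consequently $\mathbb P\{-1/2<v(\pi_\varepsilon)\le-1/(8L)\}$ is at least a positive constant times $\varepsilon^\gamma$. Since $\Phi$ is constant on $]-1,0[$, the error in Theorem 3 fails to be $o(\varepsilon^\gamma)$ at one or both of these two levels.
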